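\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\la{\langle}
\def\ra{\rangle}

\title{Optimal Universal Tensor Methods for Convex Functions with H\"older Continuous Derivatives and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, over a compact convex set, of a convex function with $\nu$-H\"older continuous $p$th derivative ($p\ge2$) when all derivatives are observed with errors. The gradient estimates are unbiased and have a finite moment of some order $\alpha\in(1,2]$. The estimates of the higher derivatives may be biased and need only a finite mean error. We propose an accelerated tensor scheme that is given neither $\nu$, nor $\alpha$, nor the H\"older constant $H$, nor the error levels $\sigma_1,\dots,\sigma_p$. After $T$ calls of the oracle, its functional residual is
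\[
\mathcal{O}\Big(\sigma_1\big(\ln(1/\delta)/T\big)^{(\alpha-1)/\alpha}+\sum_{i=2}^p\sigma_iT^{-(3i-2)/2}+HT^{-[3(p+\nu)-2]/2}\Big)
\]
with probability at least $1-\delta$, provided that $\delta$ is at least a fixed negative power of $T$. A lower bound for all randomized methods shows that none of the terms can be improved. For an exact oracle, the scheme extends to unconstrained problems and has complexity $\mathcal{O}(\epsilon^{-2/[3(p+\nu)-2]})$, in place of the bound $\mathcal{O}(\epsilon^{-p/[(p+1)(p+\nu-1)]})$ of Grapiglia and Nesterov for unknown $\nu$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In \cite{GN}, Grapiglia and Nesterov analyzed accelerated tensor methods for convex functions with $\nu$-H\"older continuous $p$th derivative. Their scheme reaches accuracy $\epsilon$ in $\mathcal{O}(\epsilon^{-1/(p+\nu)})$ iterations when $\nu$ is known, and its universal version, which does not use $\nu$, takes $\mathcal{O}(\epsilon^{-p/[(p+1)(p+\nu-1)]})$ iterations. They also proved a lower bound of order $\epsilon^{-2/[3(p+\nu)-2]}$, extending the bounds in \cite{ASS,NES}. For known $\nu$, the acceleration of Monteiro and Svaiter \cite{MS} attains this bound up to a logarithmic factor \cite{SJM}. That factor was removed by Carmon et al.\ \cite{CHJ} and, for $\nu=1$, by Kovalev and Gasnikov \cite{KG}. For $p=2$, the method in \cite{CHJ} is also universal.

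These results require exact derivatives. Suppose instead that the $i$th derivative is known with an error of size $\sigma_i$, the gradient estimates being unbiased. For $\nu=1$ and errors with finite second moments, Agafonov et al.\ \cite{AG1} obtained an expected residual of order
\begin{equation}
\sigma_1T^{-1/2}+\sum_{i=2}^p\sigma_iT^{-i}+HT^{-(p+1)}
\label{eq:old}
\end{equation}
after $T$ iterations, by a method tuned to $H$ and to the error levels. More is known for $p=2$ and $\nu=1$. The method in \cite{AKC} adapts to the noise, with the suboptimal rate $\sigma_1T^{-1/2}+\sigma_2T^{-3/2}+HT^{-3}$. With exact gradients, the optimal rate $\sigma_2T^{-2}+HT^{-7/2}$ was obtained in \cite{CLL}, and without knowledge of the constants in \cite{AG2}. The closest result to ours is that of Agafonov et al.\ \cite{AG3}, who attain $\sigma_1T^{-1/2}+\sigma_2T^{-2}+HT^{-7/2}$ in expectation under finite variances.

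Here we show that one tensor method can adapt optimally both to the smoothness of the objective and to the noise, even when the noise has infinite variance. There are three results.
\begin{enumerate}
\item For every $p\ge2$ we give a method with the high-probability rate displayed in the abstract (Theorem~\ref{thm:main}). The only problem constant that it uses is a bound on the diameter of the feasible set, and it does not evaluate the objective. Already for $\alpha=2$ and $\nu=1$, it improves the exponents in \eqref{eq:old} for $H$ and for all $\sigma_i$ with $i\ge3$.
\item We prove that each of the $p+1$ terms of this rate is necessary, even for randomized methods that know all the constants (Theorem~\ref{thm:lower}). This determines the minimax rate whenever $\delta$ is at least a fixed negative power of $T$.
\item As a by-product, in the exact and unconstrained setting of \cite{GN} we get a universal method with the optimal complexity $\mathcal{O}(\epsilon^{-2/[3(p+\nu)-2]})$. It needs no problem constant, and the level sets may be unbounded (Theorem~\ref{thm:exact}).
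\end{enumerate}

The adaptive methods in \cite{AG2,CHJ,GN} choose the regularization by testing an inequality at each trial point, and noise makes such a test unreliable. We fix a trust radius in advance and control the regularization by a restart rule that has no scale parameter. This rule, and the pathwise estimate that it yields (Theorem~\ref{thm:phase}), are the main new ingredients.

Several other ingredients are borrowed. Acceleration in balls of radius proportional to $T^{-3/2}$ is due to \cite{BALL}, and the damping of long steps to \cite{CHJ}. The extragradient correction with a step size driven by past errors follows \cite{AKC,UNIX}. Restarting the momentum is a familiar device \cite{OC}. Medians in normed spaces go back to \cite{NY}; see also \cite{HS}. Truncation of heavy-tailed gradients is used for first-order methods in \cite{NNTJ,SAD}, and our data-driven truncation level is modeled on the outlier filter of \cite{ERV}. The expanding balls of Section~4.2 are adapted from \cite{CLOZ}.

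\subsection{Contents}
Section 2 describes the problem and the oracle. Section 3 presents a scheme that halves the functional residual until the level of the errors is reached. The universal methods are built from it in Section 4, and the lower bounds are proved in Section 5. Appendix A contains two probabilistic lemmas.

\subsection{Notations and Generalities}
Throughout, $\E$ is a finite-dimensional Euclidean space, identified with its dual. For a symmetric $i$-linear form $G$ we write $G[h]^i=G[h,\dots,h]$ and
\[
\|G\|=\max\{|G[h_1,\dots,h_i]|:\ \|h_1\|,\dots,\|h_i\|\le1\}.
\]
Linear forms are identified with vectors, and $D^if(x)$ is the $i$th derivative of $f$ at $x$. The symbols $\Pb$ and $\Ex$ denote probability and expectation. By $C_p$ and $c_p$ we denote positive constants that depend only on $p$ and may change from line to line. All choices made by a method are assumed to be measurable.

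\section{Problem Statement}

Our problem is
\begin{equation}
f^*=\min_{x\in Q}f(x),
\label{eq:problem}
\end{equation}
where $Q\subset\E$ is a known compact convex set with diameter at most $D>0$. The function $f$ is convex on $Q$ and $p$ times continuously differentiable in a neighborhood of $Q$, with $p\ge2$. We fix a minimizer $x^*$. A call of the oracle at $x\in Q$ returns random symmetric forms $G_1,\dots,G_p$ of orders $1,\dots,p$. Given $x$, the reply is independent of the past. We make two assumptions.
\begin{itemize}
\item[\textbf{H1}] For some $\nu\in[0,1]$ and $H\ge0$, we have $\|D^pf(x)-D^pf(y)\|\le H\|x-y\|^\nu$ for all distinct $x,y\in Q$.
\item[\textbf{H2}] For some $\alpha\in(1,2]$ and $\sigma_1,\dots,\sigma_p\ge0$, the reply at every $x\in Q$ satisfies
\[
\Ex G_1=\nabla f(x),\qquad \Ex\|G_1-\nabla f(x)\|^\alpha\le\sigma_1^\alpha,\qquad
\Ex\|G_i-D^if(x)\|\le\sigma_i\quad(2\le i\le p).
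\]
\end{itemize}
Estimates $\hat G_1,\dots,\hat G_p$ of the derivatives at $y\in Q$ define the \emph{model at $y$}
\begin{equation}
P(x)=\sum_{i=1}^p\frac1{i!}\hat G_i[x-y]^i .
\label{eq:model}
\end{equation}
By H1 and Taylor's formula for $\nabla f$, if $w\in Q$ and $\|w-y\|\le r$, then
\begin{equation}
\|\nabla P(w)-\nabla f(w)\|\le\sum_{i=1}^p\|\hat G_i-D^if(y)\|\,r^{i-1}+Hr^{p+\nu-1}.
\label{eq:taylor}
\end{equation}
Our rates will be expressed through the quantities
\begin{equation}
\cR_s(T)=\frac{D^s}{T^{(3s-2)/2}}=\frac{D}{\sqrt T}\Big(\frac{D}{T^{3/2}}\Big)^{s-1}.
\label{eq:rate}
\end{equation}

\section{A tensor scheme with fixed trust radius}

In this section the models and the gradient estimates are arbitrary, and neither H1 nor H2 is used. Let $K=2^{15}$. For an integer $N\ge K$, put
\begin{equation}
\tau=\frac KN,\qquad \rho=\frac D{\sqrt N},\qquad r=\tau\rho=\frac{KD}{N^{3/2}}.
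\label{eq:param}
\end{equation}
Iteration $t$ starts from points $x_t,v_t\in Q$ and a coefficient $\mu_t\ge0$. It takes a model $P_t$ at $y_t=x_t+\tau(v_t-x_t)$ and looks for an approximate stationary point of the auxiliary problem
\begin{equation}
\min\Big\{\frac1\tau P_t\big(x_t+\tau(z-x_t)\big)+\frac{\mu_t}2\|z-v_t\|^2:\ z\in Q,\ \|z-v_t\|\le\rho\Big\}.
\label{eq:aux}
\end{equation}
Precisely, we need $z_t\in Q$, $\lambda_t\ge\mu_t$ and $q_t\in\E$ such that, with $w_t=x_t+\tau(z_t-x_t)$,
\begin{gather}
\|z_t-v_t\|\le\rho,\quad\text{with equality if }\lambda_t>\mu_t,\label{eq:c1}\\
\la q_t+\lambda_t(z_t-v_t),u-z_t\ra\ge0\quad\text{for all }u\in Q,\label{eq:c2}\\
\|q_t-\nabla P_t(w_t)\|\le\theta r^p.\label{eq:c3}
\end{gather}
The tolerance $\theta\ge0$ is chosen by the user. Note that $\|w_t-y_t\|\le r$.

\begin{remark}
Since $v_t\in Q$ is interior to the ball in \eqref{eq:aux}, the normal cone of the feasible set is the sum of the normal cones of $Q$ and of the ball. Hence every stationary point of \eqref{eq:aux} satisfies \eqref{eq:c1}--\eqref{eq:c3} with $q_t=\nabla P_t(w_t)$ and a suitable $\lambda_t$. The model need not be convex, and no global minimization is required.
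\end{remark}

\begin{mdframed}
\noindent\textbf{Algorithm 1. Damped Tensor Method with Restarts}

\smallskip\noindent\textbf{Step 0.} Given $x_0\in Q$ and $N\ge K$, set $v_0=x_0$, $S_0=B_0=0$, $i_0=1$ and $t:=0$.

\noindent\textbf{Step 1.} Set $\mu_t=2B_t/(i_t\rho^2)$. Obtain a model $P_t$ at $y_t$, and find $z_t,\lambda_t,q_t$ satisfying \eqref{eq:c1}--\eqref{eq:c3}.

\noindent\textbf{Step 2.} Set $\gamma_t=1$ if $i_t=1$, and $\gamma_t=\mu_t/\lambda_t$ otherwise. Set $\beta_t=\gamma_t\lambda_t$ and $x_{t+1}=x_t+\gamma_t(w_t-x_t)$.

\noindent\textbf{Step 3.} Obtain an estimate $g_t$ of $\nabla f(w_t)$, set $e_t=g_t-q_t$, and compute
\begin{gather*}
\hat v_t\in\arg\min_{u\in Q}\Big\{\la e_t,u\ra+\frac{\lambda_t}2\|u-z_t\|^2\Big\},\\
a_t=\beta_t\|z_t-v_t\|^2,\qquad b_t=\gamma_t\la e_t,z_t-\hat v_t\ra,\qquad S_{t+1}=S_t+a_t+b_t .
\end{gather*}
\noindent\textbf{Step 4.} If $S_{t+1}\ge2B_t$, \emph{restart}: set $(v_{t+1},B_{t+1},i_{t+1})=(x_{t+1},S_{t+1},1)$. Otherwise, set $(v_{t+1},B_{t+1},i_{t+1})=(\hat v_t,B_t,i_t+1)$.

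\noindent\textbf{Step 5.} Set $t:=t+1$. If $t<N$, go to Step 1. Otherwise, return $\bar x=\sum_{j<N}\gamma_jx_j\big/\sum_{j<N}\gamma_j$.
\end{mdframed}

The optimality condition for $\hat v_t$ is
\begin{equation}
\la e_t+\lambda_t(\hat v_t-z_t),u-\hat v_t\ra\ge0\quad\text{for all }u\in Q.
\label{eq:opt}
\end{equation}
With $u=z_t$ it gives $\lambda_t\|z_t-\hat v_t\|^2\le\la e_t,z_t-\hat v_t\ra$, and therefore
\begin{equation}
0\le b_t\le D\|e_t\|,\qquad \lambda_tb_t\le\|e_t\|^2 .
\label{eq:b}
\end{equation}
In particular, $S_t$ is nondecreasing, and $B_t\le S_t\le2B_t$. If $B_t=0$, iteration $t$ ends with a restart. Thus $\mu_t>0$ whenever $i_t\ge2$, so that $\gamma_t\in(0,1]$ is well defined. All the points generated belong to $Q$.

We write $\Delta_t=f(x_t)-f^*$ and
\[
\xi_t=\nabla f(w_t)-g_t,\qquad \cE=\Big(\sum_{t<N}\|e_t\|^2\Big)^{1/2}.
\]
The first lemma gives two estimates for one iteration. One compares the trial point with $x_t$, and the other compares it with $x^*$.

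\begin{lemma}
\label{lem:step}
For every $t<N$,
\begin{align}
\frac{\Delta_{t+1}-\Delta_t}\tau+\frac{a_t}2&\le\frac{\beta_t}2\big(\|v_t-x_t\|^2-\|\hat v_t-x_{t+1}\|^2\big)+b_t+\gamma_t\la\xi_t,z_t-x_t\ra,\label{eq:I}\\
\frac{\Delta_{t+1}-\Delta_t}\tau+\gamma_t\Delta_t&\le\frac{\beta_t}2\big(\|v_t-x^*\|^2-\|\hat v_t-x^*\|^2\big)+b_t+\gamma_t\la\xi_t,z_t-x^*\ra.\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
Let $u\in Q$. By convexity, $f(x_{t+1})\le(1-\gamma_t)f(x_t)+\gamma_tf(w_t)$ and
\[
f(w_t)\le(1-\tau)f(x_t)+\tau f(u)+\tau\la\nabla f(w_t),z_t-u\ra .
\]
Since $\nabla f(w_t)=q_t+e_t+\xi_t$, it follows that
\begin{equation}
\frac{\Delta_{t+1}-\Delta_t}\tau+\gamma_t\big(f(x_t)-f(u)\big)\le\gamma_t\la q_t+e_t+\xi_t,z_t-u\ra .
\label{eq:conv}
\end{equation}
Conditions \eqref{eq:c2} and \eqref{eq:opt} can be written as
\begin{align*}
\la q_t,z_t-u\ra&\le\tfrac{\lambda_t}2\big(\|v_t-u\|^2-\|z_t-u\|^2-\|z_t-v_t\|^2\big),\\
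\la e_t,\hat v_t-u\ra&\le\tfrac{\lambda_t}2\big(\|z_t-u\|^2-\|\hat v_t-u\|^2-\|\hat v_t-z_t\|^2\big).
\end{align*}
Hence the right-hand side of \eqref{eq:conv} is at most
\[
\frac{\beta_t}2\big(\|v_t-u\|^2-\|\hat v_t-u\|^2-\|\hat v_t-z_t\|^2\big)-\frac{a_t}2+b_t+\gamma_t\la\xi_t,z_t-u\ra .
\]
The choice $u=x^*$ gives \eqref{eq:II}. For \eqref{eq:I}, take $u=x_t$. The point $x_{t+1}$ lies on the segment $[x_t,z_t]$, so $\|\hat v_t-x_{t+1}\|^2\le\|\hat v_t-x_t\|^2+\|\hat v_t-z_t\|^2$.
\end{proof}

The restarts divide the iterations into \emph{cycles}. In each cycle $B_t$ is constant and $i_t$ takes the values $1,2,\dots$ in turn. Only the last cycle may end without a restart. The next lemma collects the consequences of the restart rule.

\begin{lemma}
\label{lem:cycles}
The following statements hold.
\begin{itemize}
\item[(a)] The number $A=i_t\beta_t\rho^2/2$ is constant in each cycle, so $\beta_t$ does not increase within a cycle. The sum of $\sqrt A$ over all cycles is at most $5\sqrt{S_N}$.
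\item[(b)] $\sum_{t<N}\gamma_t\ge N/2$.
\item[(c)] $\sum_{t<N}b_t\le2D\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t$ be the first iteration of a cycle. If $\lambda_t=\mu_t$, then $\beta_j=\mu_j$ throughout the cycle and $A=B_t$. If $\lambda_t>\mu_t$, then $a_t=\lambda_t\rho^2>2B_t$ by \eqref{eq:c1}. The cycle then has one iteration, and $A=a_t/2$. In both cases, $A$ is at most the value of $S$ at the end of the cycle. When a cycle ends with a restart, this value is at least twice that of the preceding cycle. The sum in question is therefore at most
\[
\sqrt{S_N}\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le5\sqrt{S_N}.
\]

(b) A cycle of length one has $\gamma_t=1$. Consider a cycle of length $l\ge2$, with $B_t=B>0$. Its first $l-1$ iterations cause no restart, so their numbers $a_t$ add up to less than $B$. If $\gamma_t<1$ at one of them, then \eqref{eq:c1} gives $a_t=\mu_t\rho^2\ge2B/(l-1)$. Thus $\gamma_t=1$ at more than $(l-1)/2$ iterations of the cycle, that is, at $l/2$ or more.

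(c) Let $U_t=\sum_{j<t}b_j$. Since $i_t\rho^2\le D^2$, we have $U_t\le S_t\le2B_t\le\lambda_tD^2$. By \eqref{eq:b},
\[
U_{t+1}^2-U_t^2=2U_tb_t+b_t^2\le3D^2\|e_t\|^2 .
\]
Summation gives $U_N\le\sqrt3D\cE$.
\end{proof}

For the analysis only, call iteration $t$ \emph{active} if $\beta_tD^2<2i_t\Delta_0$. Put $u_t=x^*$ at active iterations and $u_t=x_t$ at the others, and define
\begin{equation}
h_t^{(1)}=\gamma_t(z_t-x_t),\qquad h_t^{(2)}=\gamma_t(z_t-u_t),\qquad
M=\max_{l\in\{1,2\}}\ \max_{0\le j\le N}\ \sum_{t<j}\la\xi_t,h_t^{(l)}\ra\ \ge0.
\label{eq:M}
\end{equation}
Both vectors $h_t^{(l)}$ have norm at most $D$, and both are determined before Step 3 of iteration $t$.

\begin{theorem}
\label{thm:phase}
For any models and gradient estimates, the output of Algorithm 1 satisfies
\begin{equation}
f(\bar x)-f^*\le\max\Big\{\frac{f(x_0)-f^*}2,\ \frac{2K}N\,(2D\cE+M)\Big\}.
\label{eq:phase}
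\end{equation}
\end{theorem}

\begin{proof}
Put $W=2D\cE+M$. A cycle starts with $v_t=x_t$. Inside it, $v_{t+1}=\hat v_t$ and $\beta_{t+1}\le\beta_t$. Hence the first terms on the right-hand side of \eqref{eq:I} have a nonpositive sum over any initial segment of a cycle. Summing \eqref{eq:I} and using Lemma~\ref{lem:cycles}(c), we get
\begin{equation}
\frac{\Delta_j-\Delta_0}\tau+\frac12\sum_{t<j}a_t\le W,\qquad 0\le j\le N.
\label{eq:energy}
\end{equation}
If $\tau W\ge\Delta_0$, then $\Delta_j\le2\tau W$ for all $j$, and \eqref{eq:phase} follows by convexity. Assume from now on that $\tau W<\Delta_0$. Then \eqref{eq:energy} and Lemma~\ref{lem:cycles}(c) give
\begin{equation}
\Delta_j\le2\Delta_0\quad(0\le j\le N),\qquad S_N\le2\Big(\frac{\Delta_0}\tau+W\Big)+W\le\frac{5N\Delta_0}K .
\label{eq:apriori}
\end{equation}

Consider a cycle, with the constant $A$ of Lemma~\ref{lem:cycles}(a). In it, $\beta_tD^2=2NA/i_t$, so an iteration is active exactly when $i_t>\sqrt{NA/\Delta_0}$. The inactive iterations thus form an initial segment, of length at most $\sqrt{NA/\Delta_0}$. By \eqref{eq:apriori}, their contribution to $\sum_t\gamma_t\Delta_t$ is at most $2\sqrt{NA\Delta_0}$. If the cycle has active iterations, let $t$ be the first one. The first terms on the right-hand side of \eqref{eq:II}, summed from $t$ to the end of the cycle, give at most
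\[
\frac{\beta_tD^2}2=\frac{NA}{i_t}\le\sqrt{NA\Delta_0}.
\]
Now add \eqref{eq:I} over all inactive iterations and \eqref{eq:II} over all active ones. The residuals telescope, and the terms with $\xi_t$ add up to $\sum_{t<N}\la\xi_t,h_t^{(2)}\ra\le M$. By Lemma~\ref{lem:cycles}(a) and (c),
\[
\sum_{t\ \mathrm{active}}\gamma_t\Delta_t\le\frac{\Delta_0}\tau+W+5\sqrt{N\Delta_0S_N}.
\]
Including the inactive iterations and using \eqref{eq:apriori}, we obtain
\[
\sum_{t<N}\gamma_t\Delta_t\le\frac{2N\Delta_0}K+15\sqrt{N\Delta_0S_N}\le N\Delta_0\Big(\frac2K+15\sqrt{\frac5K}\Big)\le\frac{N\Delta_0}4 .
\]
Convexity and Lemma~\ref{lem:cycles}(b) now yield $f(\bar x)-f^*\le\Delta_0/2$.
\end{proof}

\section{Universal accelerated tensor schemes}

\subsection{Noisy oracle}
We shall run Algorithm 1 repeatedly, with increasing $N$. Let $T$ be the available number of calls and let $\delta\in(0,1/2]$. For an integer $\ell\ge0$, set
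\begin{equation}
L=\Big\lceil4\ln\frac{p+7}\delta\Big\rceil,\qquad n=1+2pK(2^{\ell+1}-1),\qquad m=8+\Big\lceil\frac L{\ln(en)}\Big\rceil .
\label{eq:Lnm}
\end{equation}
Since $L\ge12$ and $n>K$, we have
\begin{equation}
m\le L,\qquad \frac{mn}L\ge\frac n{\ln(en)}\ge\sqrt{en}.
\label{eq:rel}
\end{equation}
By the \emph{median} of a list of $2m-1$ elements of a normed space we mean a member of the list that is the center of a smallest ball, among those centered at members, containing at least $m$ members. Models and gradient estimates are formed by the following rules.
\begin{itemize}
\item[\textbf{E1}] To obtain a model at $y$, call the oracle $2m-1$ times at $y$. In \eqref{eq:model}, let $\hat G_i$ be the median of the replies of order $i$.
\item[\textbf{E2}] To estimate $\nabla f(w)$, call the oracle $2m-1$ times at $w$, and let $c$ be the median of the gradient replies. Make $m$ more calls at $w$, and subtract $c$ from each gradient reply. Denote these differences by $V_1,V_2,\dots$, numbered consecutively over all uses of this rule. Let $\Lambda_j$ be twice the $L$th largest of $\|V_1\|,\dots,\|V_{j-1}\|$, with $\Lambda_j=0$ for $j\le L$. Let $\bar V_j$ be the projection of $V_j$ onto $\{v:\|v\|\le\Lambda_j\}$. The estimate is $c$ plus the average of the $m$ new vectors $\bar V_j$.
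\end{itemize}

\begin{mdframed}
\noindent\textbf{Algorithm 2. Universal Accelerated Tensor Method}

\smallskip\noindent\textbf{Step 0.} Choose $x_0\in Q$ and $\theta\ge0$. Let $\ell$ be the largest integer for which $5mn\le T$ in \eqref{eq:Lnm}. Use E1 and E2 for all models and gradient estimates.

\noindent\textbf{Step 1.} Obtain a model $P$ at $x_0$. Find $\hat x\in Q$ and $q\in\E$ such that $\|q-\nabla P(\hat x)\|\le\theta D^p$ and $\la q,u-\hat x\ra\ge0$ for all $u\in Q$. Set $k:=0$.

\noindent\textbf{Step 2.} Repeat $2p$ times: run Algorithm 1 from $\hat x$ with $N=N_k=2^kK$, and replace $\hat x$ by its output.

\noindent\textbf{Step 3.} If $k=\ell$, return $\hat x$. Otherwise, set $k:=k+1$ and go to Step 2.
\end{mdframed}

The method forms $n$ models and $n-1$ gradient estimates, so it makes at most $5mn\le T$ calls. Our main result is the following.

\begin{theorem}
\label{thm:main}
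Suppose that H1 and H2 hold. Let $\delta\in(0,1/2]$ and $T\ge C_p\ln(1/\delta)$, with $C_p$ sufficiently large, and put
\[
\chi=1+\frac{\ln(1/\delta)}{\ln\big(T/\ln(1/\delta)\big)} .
\]
Then, with probability at least $1-\delta$, the output of Algorithm 2 satisfies
\begin{equation}
f(\hat x)-f^*\le C_p\bigg[\sigma_1D\Big(\frac{\ln(1/\delta)}T\Big)^{\frac{\alpha-1}\alpha}+\sum_{i=2}^p\sigma_i\cR_i\Big(\frac T\chi\Big)+H\cR_{p+\nu}\Big(\frac T\chi\Big)+\theta\cR_{p+1}\Big(\frac T\chi\Big)\bigg].
\label{eq:main}
\end{equation}
If $\delta\ge T^{-a}$, then $\chi$ is bounded by a constant depending only on $a$.
\end{theorem}

\begin{proof}
Since $m\le L\le C_p\ln(1/\delta)$, the value $\ell=0$ is admissible in Step 0. Replacing $\ell$ by $\ell+1$ at most triples $n$ and does not increase $m$. Hence $5mn\le T<15mn$. Define
\begin{equation}
\omega(r)=\sum_{i=1}^p\sigma_ir^{i-1}+Hr^{p+\nu-1}+\theta r^p,\qquad F=12\sigma_1n\Big(\frac L{mn}\Big)^{\frac{\alpha-1}\alpha}.
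\label{eq:omega}
\end{equation}
The function $\omega$ is nondecreasing, and $\omega(cr)\le c^p\omega(r)$ for $c\ge1$.

Apply Lemma~\ref{lem:median} to each of the $p$ sequences of model coefficients. Apply Lemma~\ref{lem:clip} to the two sequences of vectors in \eqref{eq:M}, concatenated over all runs of Algorithm 1. All the conclusions hold together with probability at least $1-(p+7)e^{-L/4}\ge1-\delta$. We argue on this event.

Consider a run of Algorithm 1 with $N=N_k$, and let $r_k=KD/N_k^{3/2}$. By \eqref{eq:taylor}, \eqref{eq:c3}, Lemma~\ref{lem:median} and Minkowski's inequality,
\[
\Big(\sum_{t<N_k}\|q_t-\nabla f(w_t)\|^2\Big)^{1/2}\le24\sqrt n\,\omega(r_k).
\]
By Lemma~\ref{lem:clip}, it follows that $\cE\le24\sqrt n\,\omega(r_k)+10F$. Each sum in \eqref{eq:M} is a difference of two of the partial sums in that lemma, so $M\le20DF$. By Theorem~\ref{thm:phase}, the run turns a residual $\Delta$ into one that is at most $\max\{\Delta/2,\epsilon_k\}$, where
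\[
\epsilon_k=\frac{96KD}{N_k}\big(\sqrt n\,\omega(r_k)+F\big).
\]
Since $r_k=2^{3/2}r_{k+1}$ and $p\ge2$, we have $\epsilon_k\le2^{1+3p/2}\epsilon_{k+1}\le2^{2p}\epsilon_{k+1}$.

As $D=\sqrt K\,r_0$, the point found in Step 1 satisfies
\begin{equation}
f(\hat x)-f^*\le\la\nabla f(\hat x)-q,\hat x-x^*\ra\le D\|\nabla f(\hat x)-q\|\le24D\sqrt n\,\omega(D)\le K^{p/2}\epsilon_0 .
\label{eq:init}
\end{equation}
Each value of $k$ is used $2p$ times. By induction, the residual is therefore at most $K^{p/2}\epsilon_k$ after the runs with $N=N_k$. For $k=\ell$, the inequality $n\le4pN_\ell$ and \eqref{eq:rate} give
\[
f(\hat x)-f^*\le C_p\Big[\frac{DF}n+\frac{\sigma_1D}{\sqrt n}+\sum_{i=2}^p\sigma_i\cR_i(n)+H\cR_{p+\nu}(n)+\theta\cR_{p+1}(n)\Big].
\]
By \eqref{eq:rel}, $1/n\le L/(mn)\le1$. Since $(\alpha-1)/\alpha\le1/2$, the second term is at most the first. The first has the order claimed in \eqref{eq:main}, because $L/(mn)\le C_p\ln(1/\delta)/T$. Further, $T<15Ln$ implies $\ln(T/\ln(1/\delta))\le C_p\ln(en)$. Thus $m\le C_p\chi$ and $n\ge c_pT/\chi$, which proves \eqref{eq:main}.

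Finally, let $\delta\ge T^{-a}$. If $\ln(1/\delta)\le\sqrt T$, then $\chi\le1+2a$. Otherwise $\sqrt T<a\ln T$, which bounds $T$, and hence $\chi$, in terms of $a$.
\end{proof}

\begin{remark}
The last term in \eqref{eq:main} vanishes for $\theta=0$, and for fixed $\theta>0$ it decays at least as fast as the H\"older term. If $\|G_i-D^if(x)\|\le\sigma_i$ almost surely for some $i\ge2$, then any single reply may replace the corresponding median in E1, since the bounds of Lemma~\ref{lem:median} hold trivially. No norms of tensors of that order then have to be computed.
\end{remark}

\subsection{Exact oracle and unconstrained problems}
We now turn to the setting of \cite{GN}. The function $f$ is convex, satisfies H1 on all of $\E$ and has a minimizer $x^*$. The oracle returns the exact values of $f$ and of its first $p$ derivatives. No bound on $R^*=\|x_0-x^*\|$ is given.

For $R,\eta>0$, define a procedure $\mathcal S(R,\eta)$ as follows. Run Algorithm 2 on the ball $Q=\{x:\|x-x_0\|\le R\}$, with $D=2R$ and no upper limit on $k$. In place of E1 and E2, use the exact derivatives. Maintain a number $\hat\Delta$, which is set to $D\|\nabla f(\hat x)-q\|$ after Step 1 and is replaced by $\max\{\hat\Delta/2,\,4KD\cE/N\}$ after each run of Algorithm 1. Return $\hat x$ as soon as $\hat\Delta\le\eta R$.

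\begin{lemma}
\label{lem:ball}
Let $\varphi(R)=\min\{f(x):\|x-x_0\|\le R\}$. The procedure $\mathcal S(R,\eta)$ returns a point with $f(\hat x)\le\varphi(R)+\eta R$ after at most $C_p(1+\Psi(R,\eta))$ calls, where
\[
\Psi(R,\eta)=\Big(\frac{HR^{p+\nu-1}}\eta\Big)^{\frac2{3(p+\nu)-2}}+\Big(\frac{\theta R^p}\eta\Big)^{\frac2{3p+1}} .
\]
\end{lemma}

\begin{proof}
Here $M=0$. By Theorem~\ref{thm:phase} and the first two inequalities in \eqref{eq:init}, we always have $f(\hat x)-\varphi(R)\le\hat\Delta$. Take all $\sigma_i=0$ in \eqref{eq:omega}. Then $\cE\le\sqrt{N_k}\,\omega(r_k)$, and initially $\hat\Delta\le D\omega(D)$. The induction in the proof of Theorem~\ref{thm:main} applies to $\hat\Delta$, with $\epsilon_k=4KD\omega(r_k)/\sqrt{N_k}$. After the runs with $N=N_k$, it gives
\[
\hat\Delta\le K^{p/2}\epsilon_k\le C_p\big(H\cR_{p+\nu}(N_k)+\theta\cR_{p+1}(N_k)\big).
\]
At that moment at most $C_pN_k$ calls have been made. Taking the first $k$ for which the right-hand side is at most $\eta R$ proves the lemma.
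\end{proof}

\begin{mdframed}
\noindent\textbf{Algorithm 3. Universal Tensor Method for Unconstrained Problems}

\smallskip\noindent\textbf{Step 0.} Choose $x_0\in\E$, $R_0>0$ and $\theta\ge0$. Set $R:=R_0$ and $\eta:=\|\nabla f(x_0)\|$. Stop if $\eta=0$.

\noindent\textbf{Step 1.} Compute $x'=\mathcal S(R,\eta)$ and $x''=\mathcal S(2R,\eta)$.

\noindent\textbf{Step 2.} If $f(x')-f(x'')>\eta R$, set $R:=2R$. Otherwise, record $x''$ and set $\eta:=\eta/2$. Go to Step 1.
\end{mdframed}

\begin{theorem}
\label{thm:exact}
Let $0<\epsilon<f(x_0)-f(x^*)$ and $\bar R=\max\{R_0,2R^*\}$. Algorithm 3 records a point $x$ with $f(x)-f(x^*)\le\epsilon$ within
\[
C_p\bigg[\Big(\frac{H\bar R^{p+\nu}}\epsilon\Big)^{\frac2{3(p+\nu)-2}}+\Big(\frac{\theta\bar R^{p+1}}\epsilon\Big)^{\frac2{3p+1}}+\log_2\frac{12\|\nabla f(x_0)\|\bar R^2}{R_0\,\epsilon}\bigg]
\]
calls of the oracle.
\end{theorem}

\begin{proof}
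If $R$ is doubled, then $\varphi(R)\ge f(x')-\eta R>f(x'')\ge f(x^*)$, so $R<R^*$. Hence $R\le\bar R$ at all times. If $x''$ is recorded, then
\[
\varphi(R)-\varphi(2R)\le f(x')-f(x'')+2\eta R\le3\eta R.
\]
The function $\varphi$ is convex and equals $f(x^*)$ on $[R^*,\infty)$. Therefore
\[
f(x'')-f(x^*)\le2\eta R+3\eta\max\{0,R^*-2R\}\le3\eta\bar R .
\]
It suffices to count the calls up to the first point recorded with $\eta\le\epsilon/(3\bar R)$. By convexity, $\|\nabla f(x_0)\|>\epsilon/\bar R$, so $\eta>\epsilon/(6\bar R)$ in all these executions of Step 1. Their number is at most the logarithm in the statement. From one execution to the next, $\Psi(R,\eta)$ is multiplied by at least $2^{2/(3p+1)}$. The sum of its values is thus at most $C_p\Psi(\bar R,\epsilon/(6\bar R))$, and Lemma~\ref{lem:ball} completes the proof.
\end{proof}

\section{Lower complexity bounds under H\"older condition and noise}

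\subsection{Hard functions and Lower Complexity Bounds}
In this section, a \emph{method} is any randomized rule that makes $T\ge1$ calls at points of $Q$ and returns $\hat x\in Q$. It may know $Q$ and all the constants in H1 and H2. We do not restrict its test points to any linear span. The numbers $D,H,\sigma_1,\dots,\sigma_p$ are positive and otherwise arbitrary.

The first term of \eqref{eq:main} is handled by a standard two-point argument from mean estimation (cf.\ \cite{DLLO}).

\begin{lemma}
\label{lem:two}
Let $\delta\in(0,1/4)$, $T\ge\ln(1/\delta)$ and $Q=[-D/2,D/2]$. For every method there are a linear function and an oracle satisfying H2 such that, with probability greater than $\delta$,
\[
f(\hat x)-f^*\ge\tfrac18\sigma_1D\big(\ln(1/\delta)/T\big)^{(\alpha-1)/\alpha}.
\]
\end{lemma}

\begin{proof}
Put $\pi=\ln(1/\delta)/(4T)\le1/4$, $a=\sigma_1\pi^{-1/\alpha}/2$ and $f_\pm(x)=\pm\pi ax$. Let $G_1=\pm a$ with probability $\pi$ and $G_1=0$ otherwise, and let $G_i=0$ for $i\ge2$. The $\alpha$th central moment of $G_1$ is at most $2\pi a^\alpha\le\sigma_1^\alpha$. All replies vanish with probability $(1-\pi)^T\ge e^{-2\pi T}=\sqrt\delta$. Given this event, $\hat x$ has the same law for both signs. For one of the signs, the residual is therefore at least $\pi aD/2$ with probability at least $\sqrt\delta/2>\delta$.
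\end{proof}

For the other terms we use the chain functions of \cite{GN,NES}, placed on a random path in a tree. On a suitable feasible set, such a chain is convex even when it is a polynomial of odd degree. As in \cite{ACD}, a rare correction keeps the gradient estimates unbiased.

\begin{lemma}
\label{lem:tree}
Let either \textup{(a)} $s\in\{2,\dots,p\}$ and $\Gamma=\sigma_s$, or \textup{(b)} $s=p+\nu$ and $\Gamma=H$. There are a space $\E$ and a compact convex set $Q\subset\E$ of diameter at most $D$ with the following property. For every method there is an instance of \eqref{eq:problem} satisfying H1 and H2 for which
\[
\Pb\big(f(\hat x)-f^*\ge c_p\Gamma\,\cR_s(T)\big)\ge\tfrac12 .
\]
The set $Q$ is a ball, except in case \textup{(a)} with odd $s$. In case \textup{(b)} the oracle is exact.
\end{lemma}

\begin{proof}
Put $k=2T+2$, $R=D/2$, $h=Rk^{-3/2}$ and $\kappa=\Gamma/(2^{p+1}p!)$. We shall choose a small $\eta\in(0,h/24]$, and then an integer $J\ge4k^2R^2/\eta^2$.

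\emph{The functions.} Take a rooted tree with $k$ levels, in which each vertex above the last level has $J$ children. The coordinates of $x\in\E$ are indexed by the vertices. Let $Q=\{x:\|x\|\le R\}$. In case (a) with odd $s$, add the constraints that all coordinates are nonnegative and that no coordinate exceeds that of its parent.

Draw a path $o_1,\dots,o_k$ from the root to a leaf, uniformly at random. Write $x^{[j]}$ for the coordinate of $x$ at $o_j$, and put $x^{[k+1]}=0$ and $d_j(x)=x^{[j]}-x^{[j+1]}$. With $(t)_+=\max\{t,0\}$, let
\[
\phi(t)=\frac{t^s}s\ \ \text{in case (a)},\qquad \phi(t)=\frac1{s\eta}\int_{2\eta}^{3\eta}(t-u)_+^s\,du\ \ \text{in case (b)},
\]
and define
\[
f_j(x)=\kappa\Big[\sum_{l=1}^j\phi(d_l(x))-h^{s-1}x^{[1]}\Big]\quad(0\le j\le k),\qquad f=f_k .
\]
The function $f$ is $p$ times continuously differentiable. It is convex on $Q$, because in case (a) with odd $s$ all the $d_l$ are nonnegative there. The linear map $x\mapsto(d_l(x))_{l\le k}$ has norm at most $2$. Hence, for $i\ge2$ and any numbers $c_l$,
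\begin{equation}
\Big\|\sum_lc_l\,d_l^{\otimes i}\Big\|\le2^i\max_l|c_l| ,
\label{eq:tensor}
\end{equation}
and for $i=1$ the same holds with an extra factor $\sqrt k$. In case (a), $D^pf$ is constant. In case (b), $|\phi^{(p)}(t)-\phi^{(p)}(t')|\le p!\,|t-t'|^\nu$ for $t\ne t'$, so by \eqref{eq:tensor} the H\"older constant of $D^pf$ is at most $2^{p+1}p!\,\kappa=H$. Thus H1 holds in both cases.

\emph{The oracle.} At $x\in Q$, let $j$ be the largest index with $|x^{[j]}|>\eta$, or $j=0$ if there is none. Let $\zeta$ be an independent Bernoulli variable with mean $1/(4T)$. The reply is
\[
G_1=\nabla f_j(x)+4T\zeta\big(\nabla f(x)-\nabla f_j(x)\big),\qquad G_i=D^if_j(x)\quad(2\le i\le p).
\]
Clearly $\Ex G_1=\nabla f(x)$. For $l>j$ we have $|d_l(x)|\le2\eta$. In case (b), $\phi$ and its first $p$ derivatives vanish at such arguments, so the reply is exact. In case (a), the error of $G_i$ is zero for $i>s$, and at most $2^s(s-1)!\,\kappa\le\sigma_s$ for $i=s$. For $i<s$ it is at most $C_p\kappa T\sqrt k\,\eta^{s-i}$, whatever $J$ is. Choosing $\eta$ small enough ensures H2.

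\emph{The progress of a method.} Denote the test points by $x_1,\dots,x_T$ and the output by $x_{T+1}$. Consider a simulated run in which, at call $t$, we put $\zeta=0$ and search for the index $j$ only among $j\le t$. The simulated reply to call $t$ involves only $o_1,\dots,o_{t+1}$. Hence the simulated point $x_t$ is determined by $o_1,\dots,o_t$ and the random seed of the method. Given these, each $o_l$ with $l>t$ is uniform on a set of at least $J$ vertices. At most $R^2/\eta^2$ coordinates of $x_t$ exceed $\eta$ in absolute value. With probability at least $1-k^2R^2/(\eta^2J)\ge3/4$, we therefore have
\begin{equation}
|x_t^{[l]}|\le\eta\quad\text{for all }t\le T+1\text{ and }l>t .
\label{eq:hidden}
\end{equation}
Also, all $T$ Bernoulli variables vanish with probability at least $3/4$. When both events occur, the true and the simulated runs coincide, by induction on $t$. So \eqref{eq:hidden} holds for the true run with probability at least $1/2$. By averaging, this remains true for some fixed path.

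\emph{The residual.} We have $f=\kappa\sum_{l\le k}\psi(d_l)$, where $\psi(t)=\phi(t)-h^{s-1}t$. Put $b=(1-1/s)h^s\ge h^s/2$. For every value $t$ that $d_l$ takes on $Q$, we have $\phi(t)\ge(t-3\eta)_+^s/s$. Hence $\psi(t)\ge-b-3\eta h^{s-1}$, and $\psi(t)\ge-2\eta h^{s-1}$ if $|t|\le2\eta$. Under \eqref{eq:hidden}, the second bound applies at $\hat x$ to the $k/2$ indices $l>T+1$. Thus
\[
f(\hat x)\ge-\kappa k\big(b/2+3\eta h^{s-1}\big).
\]
The point with $x^{[l]}=(k-l+1)h$ and with zero coordinates off the path belongs to $Q$. It has $d_l=h$ for all $l$, and $\psi(h)\le-b$, so $f^*\le-\kappa kb$. Consequently,
\[
f(\hat x)-f^*\ge\kappa k\big(b/2-3\eta h^{s-1}\big)\ge\frac{\kappa kh^s}8=\frac{\kappa R^s}{8k^{(3s-2)/2}}\ge c_p\Gamma\,\cR_s(T).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\nu\in[0,1]$, $\alpha\in(1,2]$, $\delta\in(0,1/4)$ and $T\ge\ln(1/\delta)$. There is a compact convex set $Q$ of diameter at most $D$ such that, for every method, some instance of \eqref{eq:problem} satisfying H1 and H2 gives
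\begin{equation}
f(\hat x)-f^*\ge c_p\bigg[\sigma_1D\Big(\frac{\ln(1/\delta)}T\Big)^{\frac{\alpha-1}\alpha}+\sum_{i=2}^p\sigma_i\cR_i(T)+H\cR_{p+\nu}(T)\bigg]
\label{eq:lower}
\end{equation}
with probability greater than $\delta$.
\end{theorem}

\begin{proof}
The bracket is at most $p+1$ times its largest term. Apply Lemma~\ref{lem:two} or Lemma~\ref{lem:tree} to that term.
\end{proof}

\subsection{Discussion}
Take $\theta=0$ and $T^{-a}\le\delta<1/4$. Then \eqref{eq:main} and \eqref{eq:lower} differ by a factor that depends only on $p$ and $a$. In this range, knowing $\nu$, $\alpha$, $H$ and $\sigma_1,\dots,\sigma_p$ cannot improve the order of the dimension-free guarantee. For smaller $\delta$, the gradient noise term is still optimal, but we have not shown that the factor $\chi$ in the other terms is necessary.

Case (b) of Lemma~\ref{lem:tree} gives the exponent of \cite[Section 5]{GN} for all randomized methods on a ball. For $\nu=1$, such a bound is known: it was proved up to a logarithmic factor in \cite{GKNS}, and without this factor in \cite{DORN}. The term with $\sigma_2$ was obtained in \cite{AG1} under a linear span assumption.

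For odd $i\ge3$, our proof that $\sigma_i\cR_i(T)$ is necessary uses a function that is convex only on $Q$. We do not claim that these terms are optimal for functions convex on the whole space. Indeed, for such functions and $p=3$, the third derivative can be dispensed with at a logarithmic cost when the gradients are exact \cite{CLL,DORN}. Lemma~\ref{lem:tree} shows that no such saving is possible on general feasible sets once all the error levels are positive, however small.

\section{Conclusion}

We have constructed a tensor method of arbitrary order that adapts to the H\"older exponent and constant, to the errors of all derivatives, and to the tail exponent of the gradient noise. For failure probabilities that are polynomially small in the number of calls, its guarantee matches the lower bound in every term. With exact derivatives, it yields a universal method for unconstrained problems with complexity $\mathcal{O}(\epsilon^{-2/[3(p+\nu)-2]})$.

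Our bounds count calls of the oracle, and we have not tried to reduce the constants, which are large. With noisy derivatives the method needs a bound on the diameter of the feasible set. It remains open whether the factor $\chi$ can be removed for exponentially small failure probabilities.

\appendix
\section{Auxiliary Results}

Here we analyze the rules E1 and E2. The integers $L$, $n$ and $m$ are those of \eqref{eq:Lnm}.

\subsection{Results for medians}
The first lemma shows that a finite mean error of the replies is enough to control the sum of the squared errors of their medians.

\begin{lemma}
\label{lem:median}
Suppose that at most $n$ medians $\hat X_t$ are computed one after another. Assume that the $2m-1$ elements used for $\hat X_t$ are independent given the past, and that each has conditional mean distance at most $\sigma$ from a point $X_t$ determined by the past. Then, with probability at least $1-e^{-L/4}$,
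\[
\max_t\|\hat X_t-X_t\|\le12\sigma(en)^{1/4},\qquad\Big(\sum_t\|\hat X_t-X_t\|^2\Big)^{1/2}\le24\sigma\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. Suppose that $m$ elements lie within distance $u$ of $X_t$. Then they are within $2u$ of each other, so some $m$ elements lie within $2u$ of $\hat X_t$. Two groups of $m$ out of $2m-1$ elements have a common member, and hence $\|\hat X_t-X_t\|\le3u$. Consequently, $\|\hat X_t-X_t\|>3u$ requires $m$ elements at distance greater than $u$ from $X_t$. Put $Y_t=\|\hat X_t-X_t\|/(12\sigma)$. Markov's inequality with $u=4\sigma y$ gives
\[
\Pb(Y_t>y\mid\text{past})\le\binom{2m-1}m(4y)^{-m}\le y^{-m}.
\]
By successive conditioning, the probability that the $l$th largest of the $Y_t$ exceeds $(en/l)^{1/4}$ is at most
\[
\binom nl\Big(\frac{en}l\Big)^{-ml/4}\le\Big(\frac{en}l\Big)^{-l(m/4-1)}\le(en)^{1-m/4}.
\]
Here we used that $(en/l)^l$ increases in $l$ on $[1,n]$. The sum of these probabilities over $l\le n$ is at most $(en)^{2-m/4}\le e^{-L/4}$. Outside these events, $\max_tY_t\le(en)^{1/4}$ and $\sum_tY_t^2\le\sum_{l\le n}\sqrt{en/l}\le4n$.
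\end{proof}

\subsection{Results for truncated gradients}
The proof of the last lemma compares the data-driven levels $\Lambda_j$ with the fixed level that one would use if $\sigma_1$ and $\alpha$ were known.

\begin{lemma}
\label{lem:clip}
Let H2 hold. Suppose that E2 is applied at most $n$ times, at adaptively chosen points $w_t$, and returns the estimates $g_t$. Put $\xi_t=\nabla f(w_t)-g_t$. Let $h_t^{(1)},h_t^{(2)}$ be vectors of norm at most $D$ that are determined before the calls at $w_t$. Then, with $F$ as in \eqref{eq:omega} and with probability at least $1-7e^{-L/4}$,
\[
\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}\le10F,\qquad\max_{l\in\{1,2\}}\ \max_{t'}\ \Big|\sum_{t\le t'}\la\xi_t,h_t^{(l)}\ra\Big|\le10DF .
\]
\end{lemma}

\begin{proof}
If $\sigma_1=0$, then all $\xi_t$ vanish almost surely. Otherwise, put
\[
\Lambda=12\sigma_1\Big(\frac{mn}L\Big)^{1/\alpha},\qquad\pi=\Big(\frac{\sigma_1}\Lambda\Big)^\alpha\le\frac L{12mn},
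\]
so that $F=L\Lambda/m$. Let $c_t$ be the median computed at $w_t$. By Jensen's inequality, Lemma~\ref{lem:median} applies with $\sigma=\sigma_1$. In view of \eqref{eq:rel}, with probability at least $1-e^{-L/4}$ we have
\begin{equation}
\|c_t-\nabla f(w_t)\|\le12\sigma_1(en)^{1/4}\le\Lambda\quad\text{for all }t.
\label{eq:center}
\end{equation}

For a difference $V_j$ formed at $w_t$, let $\zeta_j=V_j+c_t-\nabla f(w_t)$ be the noise of the corresponding reply. Call $j$ an \emph{outlier} if $\|\zeta_j\|>\Lambda$. Put $\bar\zeta_j=0$ for outliers and $\bar\zeta_j=\zeta_j$ otherwise. Given the past, H2 shows that $j$ is an outlier with probability at most $\pi$, and that
\[
\Ex\|\bar\zeta_j\|^2\le\pi\Lambda^2,\qquad\|\Ex\bar\zeta_j\|=\|\Ex(\zeta_j-\bar\zeta_j)\|\le\pi\Lambda .
\]
Let $Z_j$ be any of the six sequences
\[
\mathbf 1\{j\text{ is an outlier}\},\qquad\frac{\|\bar\zeta_j\|^2}{\Lambda^2},\qquad\pm\frac{\la\bar\zeta_j,h_t^{(l)}\ra}{D\Lambda}\quad(l=1,2).
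\]
Then $|Z_j|\le1$, and the conditional means of $Z_j$ and $Z_j^2$ are at most $\pi$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(Z_1+\dots+Z_j-2\pi j)$ is a supermartingale. By the maximal inequality, some partial sum of the $Z_j$ reaches $L$ with probability at most $e^{2\pi mn-L}\le e^{-L/4}$. Thus, with probability at least $1-7e^{-L/4}$, inequality \eqref{eq:center} holds and all partial sums of the six sequences are less than $L$. We argue on this event.

There are fewer than $L$ outliers, and $\|V_j\|\le2\Lambda$ for all other $j$. Hence $\Lambda_j\le4\Lambda$ for every $j$. Define the vectors $E_j$ by
\[
c_t+\bar V_j-\nabla f(w_t)=\bar\zeta_j+E_j .
\]
For an outlier, $\|E_j\|\le5\Lambda$. For any other $j$ we have $E_j=\bar V_j-V_j$, so $\|E_j\|\le\|V_j\|$, and $E_j=0$ unless $\|V_j\|>\Lambda_j$. Once $L$ of the norms $\|V_j\|$ have fallen in an interval $(u,2u]$, all later levels exceed $2u$. So at most $L$ differences with norms in this interval are truncated. Taking $u=\Lambda,\Lambda/2,\Lambda/4,\dots$, we conclude that
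\[
\sum_j\|E_j\|\le5L\Lambda+L\big(2\Lambda+\Lambda+\tfrac12\Lambda+\cdots\big)=9L\Lambda .
\]
Now $-\xi_t$ is the average of the $m$ vectors $\bar\zeta_j+E_j$ formed at $w_t$. Therefore
\[
\Big|\sum_{t\le t'}\la\xi_t,h_t^{(l)}\ra\Big|\le\frac{LD\Lambda+9LD\Lambda}m=10DF .
\]
Finally, by convexity of the squared norm and because $m\le L$,
\[
\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}\le\Big(\frac1m\sum_j\|\bar\zeta_j\|^2\Big)^{1/2}+\frac1m\sum_j\|E_j\|\le\Lambda\sqrt{\frac Lm}+9F\le10F.\qedhere
\]
\end{proof}

\end{document}
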